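\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\DR}{\mathrm{DR}}

\begin{document}
\title{A Short Proof of the Dynamic Regret Bounds for Risk-Averse Learning with Varying Risk Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang and Johansson bounded the dynamic regret of a first-order and a zeroth-order algorithm that minimize Conditional Value-at-Risk (CVaR) while the cost and the risk level drift. This note gives one short proof of both bounds, for the same algorithms and parameters. Each gradient estimate is an approximate subgradient of the empirical CVaR, so the true gradient and the true quantile never have to be estimated. A single potential function absorbs the drift, so the horizon is not partitioned. The first-order result no longer needs bounds on the density of the cost. In the zeroth-order result, the sampling error is no longer divided by the smoothing parameter, and the same rate is reached with $T^{2/5}$ samples per round instead of $T^{4/5}$, where $T$ is the horizon.
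\end{abstract}

\begin{IEEEkeywords}
Conditional Value-at-Risk, Dynamic regret, Moreau envelope, Online convex optimization
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
Dynamic regret compares an online learner with a decision-maker who acts optimally in every round \cite{zinkevich,besbes}. For a risk-averse learner, a natural loss is the Conditional Value-at-Risk (CVaR), the average of the worst $\alpha$-fraction of the outcomes \cite{ru2000,ru2002}. This loss is not observed and must be inferred from samples. Learning algorithms of this kind have been developed for convex bandits \cite{cardoso}, games \cite{games}, and drifting distributions \cite{nonstationary}.

Wang, Wang and Johansson \cite{source} let both the cost and the risk level vary, with total variation $V_T$ over $T$ rounds. Given enough samples, they obtain dynamic regret $\tilde{\mathcal{O}}(T^{2/3}V_T^{1/3})$ with gradient feedback and $\tilde{\mathcal{O}}(T^{4/5}V_T^{1/5})$ with function values only. Their first-order proof compares the gradient estimate with the true CVaR gradient. It uses a differentiation formula \cite{hong}, a concentration inequality for sample quantiles, two-sided density bounds, and a union bound over the rounds. The drift is then treated by cutting the horizon into intervals, introducing an optimal action for each, and applying a lemma of \cite{besbes}. The zeroth-order proof has a separate error analysis based on the Dvoretzky--Kiefer--Wolfowitz inequality.

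Two ideas from other settings make these steps unnecessary. The first is to view a mini-batch estimate as a gradient of the mini-batch risk, and to measure the sampling error in function values. It is developed for static CVaR minimization in \cite{levy}; see also \cite{kawaguchi}. A smoothed version is used in \cite{distributed} to prove last-iterate convergence of a zeroth-order method, although the error bound there still divides the sampling error by the smoothing parameter. The second idea is to use the Moreau envelope as a potential for subgradient methods \cite{davis}. In \cite{cai}, the envelope of a fixed function is used to compare online gradient descent with the proximal points of its own iterates.

In this note, we let the envelope follow the current loss, multiplied by a large weight. The weight makes the proximal point nearly optimal in every round, and a change of loss moves the potential by at most the weight times that change. The contributions are: (1) a short, self-contained proof of \cite[Theorem~1]{source} under a weaker assumption on the cost distribution, see Theorem~\ref{thm:first}; (2) a proof of \cite[Theorem~2]{source} from the same two lemmas, with a better dependence on the sampling budget, see Theorem~\ref{thm:zeroth}. The rates in \cite{source} tacitly require that $V_T$ is not too small. We state this requirement explicitly and give bounds for every $V_T>0$.

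Section~\ref{sec:problem} recalls the model. Sections~\ref{sec:first} and~\ref{sec:zeroth} treat the two algorithms, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the Appendix.

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for the unit ball, $\mathcal{P}_{\K}$ for the projection onto $\K$, and $[z]_+=\max\{z,0\}$. Expectation conditional on the rounds before $t$ is denoted by $\E_t$. As in \cite{source}, $\mathcal{O}$ hides the problem constants $U,L_0,G,D_x,d,r,c,\alpha_{\min}$ introduced below, and $\tilde{\mathcal{O}}$ also hides powers of $\ln T$. High probability means probability at least $1-T^{-k}$ for any fixed $k>0$.

\section{Problem Formulation}\label{sec:problem}
Decisions lie in a compact convex set $\X\subset\mathbb{R}^d$ of diameter $D_x$. Round $t\in\{1,\dots,T\}$ has a measurable cost $J_t:\X\times\Xi\to[-U,U]$, whose second argument is a random noise $\xi$, and a risk level $\alpha_t\in(0,1]$. Both are fixed in advance. Put $\alpha_{\min}=\min_t\alpha_t$.

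\begin{definition}[\cite{source}]
The function variation and the risk-level variation are
\begin{align*}
V_f&=\sum_{t=2}^T\sup_{x\in\X}\E|J_t(x,\xi)-J_{t-1}(x,\xi)|,\\
V_\alpha&=\sum_{t=2}^T|\alpha_t-\alpha_{t-1}|,
\end{align*}
and $V_T=V_f+V_\alpha$.
\end{definition}

\subsection{CVaR}
For a random variable $Y\in[-U,U]$ and $\alpha\in(0,1]$, CVaR is given by the formula \cite{ru2000,ru2002}
\begin{equation}\label{eq:ru}
\alpha\,\CVaR_\alpha[Y]=\min_{\nu\in\mathbb{R}}\big\{\alpha\nu+\E[Y-\nu]_+\big\}.
\end{equation}
The Value-at-Risk $\VaR_\alpha[Y]$ is the least $\nu\ge-U$ with $\Prob(Y>\nu)\le\alpha$.\footnote{Section~II of \cite{source} writes VaR as $F^{-1}(\alpha)$, whereas its Section~III, where the algorithm is derived, takes VaR to be a minimizer of \eqref{eq:ru}. We follow the latter convention, which is the one that selects the worst $\alpha$-fraction.} It lies in $[-U,U]$ and satisfies
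\begin{equation}\label{eq:quantile}
\Prob(Y>\nu)\le\alpha\le\Prob(Y\ge\nu).
\end{equation}
This is the optimality condition of the convex problem \eqref{eq:ru}, so VaR is a minimizer.

\begin{assumption}\label{as:convex}
Each function $J_t(\cdot,\xi)$ is convex.
\end{assumption}
\begin{assumption}\label{as:lip}
Each function $J_t(\cdot,\xi)$ is $L_0$-Lipschitz.
\end{assumption}

Let $C_t(x)=\CVaR_{\alpha_t}[J_t(x,\xi)]$. The dynamic regret of the decisions $x_1,\dots,x_T$ is
\begin{equation*}
\DR(T)=\sum_{t=1}^T\Big(C_t(x_t)-\min_{\X}C_t\Big).
\end{equation*}

\subsection{Empirical CVaR}
Round $t$ uses $n_t$ fresh independent copies $\xi_t^1,\dots,\xi_t^{n_t}$ of $\xi$. The sample sizes are deterministic and obey the budget
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\frac1{\sqrt{n_t}}\le cT^{1-\frac a2}
\end{equation}
for some $a,c>0$. Let $\hat C_t(x)$ and $\hat\nu_t(x)$ be the CVaR and VaR, at level $\alpha_t$, of the empirical distribution of the values $J_t(x,\xi_t^i)$. They are defined for every $x\in\X$, although the learner observes them at one point only.

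Under Assumptions~\ref{as:convex} and~\ref{as:lip}, both $C_t$ and $\hat C_t$ are convex, $L_0$-Lipschitz, and bounded by $U$ in absolute value. Convexity holds because the objective in \eqref{eq:ru} is jointly convex in $(x,\nu)$. The other two properties hold because CVaR is monotone and commutes with adding a constant.

\section{First-order case}\label{sec:first}
Here the learner observes the sampled costs and their gradients at $x_t$.

\subsection{First-order algorithm}
Starting from $x_1\in\X$, Algorithm~1 of \cite{source} selects the samples at or above the empirical VaR,
\begin{equation*}
S_t=\{i:J_t(x_t,\xi_t^i)\ge\hat\nu_t(x_t)\},
\end{equation*}
and sets
\begin{equation}\label{eq:alg1}
\begin{aligned}
g_t^1&=\frac1{n_t\alpha_t}\sum_{i\in S_t}\nabla_xJ_t(x_t,\xi_t^i),\\
x_{t+1}&=\mathcal{P}_{\X}(x_t-\eta g_t^1).
\end{aligned}
\end{equation}

\subsection{Regret analysis}
Two further assumptions are used for this algorithm only.
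\begin{assumption}\label{as:grad}
Each $J_t(\cdot,\xi)$ is differentiable, with $\|\nabla_xJ_t(x,\xi)\|\le G$.
\end{assumption}
\begin{assumption}\label{as:atom}
For all $t$ and $x$, the distribution function of $J_t(x,\xi)$ is continuous.
\end{assumption}
Assumption~\ref{as:atom} serves only to exclude ties. It is weaker than \cite[Assumption~4]{source}, which asks for a density bounded above and below.

The first lemma controls the drift and the sampling error of CVaR values.
\begin{lemma}\label{lem:cvar}
With $W=(V_f+2UV_\alpha)/\alpha_{\min}$, we have
\begin{equation}\label{eq:drift}
\sum_{t=2}^T\sup_{x\in\X}|C_t(x)-C_{t-1}(x)|\le W.
\end{equation}
Moreover, for every $t$ and every fixed $x\in\X$,
\begin{equation}\label{eq:sampling}
\E|\hat C_t(x)-C_t(x)|\le\frac U{\alpha_t\sqrt{n_t}}.
\end{equation}
\end{lemma}

The second lemma bounds the regret of any method that follows approximate subgradients of the empirical CVaR.
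\begin{lemma}\label{lem:potential}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold. Let $\K\subseteq\X$ be closed and convex, $x_1\in\K$, $\eta>0$, and $x_{t+1}=\mathcal{P}_{\K}(x_t-\eta g_t)$, where $g_t$ is determined by rounds $1,\dots,t$ and $\|g_t\|\le B$. Suppose that there are constants $\varepsilon_t$ such that, for all $y\in\K$,
\begin{equation}\label{eq:subgradient}
\E_t\big[\hat C_t(x_t)-\hat C_t(y)-\langle g_t,x_t-y\rangle\big]\le\varepsilon_t.
\end{equation}
Then, for any $\lambda>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{align}\label{eq:master}
&\sum_{t=1}^T\Big(C_t(x_t)-\min_{\K}C_t\Big)\nonumber\\
&\quad\le\frac{D_x^2}{2\eta}\Big(1+\frac T\lambda\Big)+2\lambda W+\frac{\eta B^2T}2\nonumber\\
&\qquad+BD_x\sqrt{2T\ln(1/\gamma)}+\sum_{t=1}^T\Big(\varepsilon_t+\frac{2U}{\alpha_t\sqrt{n_t}}\Big).
\end{align}
\end{lemma}
Both lemmas are proved in the Appendix. It remains to check \eqref{eq:subgradient} for the estimate in \eqref{eq:alg1}.

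\begin{theorem}\label{thm:first}
Let Assumptions~\ref{as:convex}--\ref{as:atom} and the budget \eqref{eq:budget} hold, and run \eqref{eq:alg1} with $\eta=(V_T/T)^{1/3}>0$. For any $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:first}
\DR(T)=\mathcal{O}\Big(T^{\frac23}V_T^{\frac13}+T^{1-\frac a2}+\tfrac1\eta+\sqrt{T\ln\tfrac1\gamma}\Big).
\end{equation}
Hence, if $V_T=\Omega(T^{-1/2})$, then with high probability:
\begin{enumerate}
\item $\DR(T)=\tilde{\mathcal{O}}(T^{2/3}V_T^{1/3}+T^{1-a/2})$ for every $a>0$;
\item $\DR(T)=\tilde{\mathcal{O}}(T^{2/3}V_T^{1/3})$ if also $V_T=\Omega(T^{1-3a/2})$, in particular if $a\ge\frac23$ and $V_T=\Omega(1)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.}
Fix $t$ and put $m=n_t\alpha_t$. By Assumption~\ref{as:atom}, the values $J_t(x_t,\xi_t^i)$ are almost surely distinct. Thus \eqref{eq:quantile}, applied to their empirical distribution, gives $0\le|S_t|-m\le1$. For any $y\in\X$, formula \eqref{eq:ru} gives
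\begin{align*}
m\hat C_t(y)&=m\hat\nu_t(y)+\sum_{i=1}^{n_t}\big[J_t(y,\xi_t^i)-\hat\nu_t(y)\big]_+\\
&\ge\sum_{i\in S_t}J_t(y,\xi_t^i)-(|S_t|-m)\hat\nu_t(y),
\end{align*}
with equality at $y=x_t$. Subtracting, and using $|\hat\nu_t|\le U$ and convexity, we obtain
\begin{align*}
\hat C_t(x_t)-\hat C_t(y)
&\le\frac1m\sum_{i\in S_t}\big(J_t(x_t,\xi_t^i)-J_t(y,\xi_t^i)\big)+\frac{2U}m\\
&\le\langle g_t^1,x_t-y\rangle+\frac{2U}m.
\end{align*}
So Lemma~\ref{lem:potential} applies with $\K=\X$, $B=G/\alpha_{\min}$ and $\varepsilon_t=2U/(n_t\alpha_t)$. By \eqref{eq:budget}, the last sum in \eqref{eq:master} is at most $4cUT^{1-a/2}/\alpha_{\min}$. Taking $\lambda=\eta^{-2}$ gives
\begin{equation*}
\frac T{\eta\lambda}=\lambda V_T=\eta T=T^{\frac23}V_T^{\frac13},
\end{equation*}
which proves \eqref{eq:first}. If $V_T=\Omega(T^{-1/2})$, then $1/\eta$ and $\sqrt T$ are $\mathcal{O}(\eta T)$. If $V_T=\Omega(T^{1-3a/2})$, then so is $T^{1-a/2}$. \hfill$\square$

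\begin{remark}
Items 1) and 2) are the conclusions of \cite[Theorem~1]{source}. The lower bounds on $V_T$ are not stated there, but its proof uses both. It needs the interval length $(T/V_T)^{2/3}$ to be below $T$, and it absorbs $T^{1-a/2}$ into $T^{2/3}V_T^{1/3}$.

Neither condition can be removed. In the two examples below, $J_1=J$ and $J_t=J+T^{-\kappa}$ for $t\ge2$, so $V_T=T^{-\kappa}$.

(i) Take $\X=[-1,1]$, $J=x+\xi$ with $\xi$ uniform on $[0,1]$, $\alpha_t=1$ and $x_1=1$. Then $g_t^1=1$ for any sample sizes, so $\DR(T)\ge\min\{T,1/\eta\}$. For $\kappa>\frac12$, this exceeds $T^{2/3}V_T^{1/3}$ by a power of $T$.

(ii) Let $\frac23\le a<1$ and $\frac{3a}2-1<\kappa\le\frac12$. Take $\X=[1,2]$, $J=x\xi$ with $\xi$ uniform on $[-2,1]$, and $\alpha_t=\frac13$, so that round $t$ has regret $(x_t-1)/2$. Let $n_t=1$ for $t\le N=\lfloor T^{1-a/2}\rfloor$ and $n_t=\lceil T^a\rceil$ afterwards. For $t\le N$, the estimate $g_t^1=3\xi_t^1$ has mean $-\frac32$ and second moment $9$. Expanding $(x_{t+1}-2)^2$ and summing gives $\sum_{t\le N}\E[2-x_t]\le\frac1{3\eta}+3\eta N=o(N)$. By Markov's inequality, $\DR(T)\ge N/4$ with probability tending to one. This again exceeds $T^{2/3}V_T^{1/3}$ by a power of $T$.
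\end{remark}

\begin{remark}
The subgradient inequality above holds for almost every realization of the samples. It is therefore harmless that $\hat\nu_t(x_t)$ and $g_t^1$ are computed from the same samples. The error decomposition in \cite{source} treats the threshold as fixed when it takes the expectation of $g_t^1$.
\end{remark}

\section{Zeroth-order case}\label{sec:zeroth}
Now only sampled costs are observed. As in \cite{source}, suppose that $r\mathbb{B}\subseteq\X$ for some $r>0$. For a smoothing parameter $\delta\in(0,r)$, let $\X^\delta=(1-\delta/r)\X$. By convexity, $x+\delta\mathbb{B}\subseteq\X$ for all $x\in\X^\delta$.

We use the standard identity behind one-point gradient estimates \cite{flaxman}, a form of the divergence theorem. If $\varphi:\mathbb{R}^d\to\mathbb{R}$ is Lipschitz, $w$ is uniform on $\mathbb{B}$, and $u$ is uniform on the unit sphere, then $h(x)=\E_w[\varphi(x+\delta w)]$ is differentiable and
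\begin{equation}\label{eq:fkm}
\nabla h(x)=\frac d\delta\,\E_u[\varphi(x+\delta u)u].
\end{equation}

\subsection{Zeroth-order algorithm}
Algorithm~2 of \cite{source} starts from $x_1\in\X^\delta$. In round $t$, it draws $u_t$ uniformly from the unit sphere, independently of the past and of the noise samples. It plays $\hat x_t=x_t+\delta u_t$ and sets
\begin{equation}\label{eq:alg2}
g_t^0=\frac d\delta\hat C_t(\hat x_t)u_t,\qquad x_{t+1}=\mathcal{P}_{\X^\delta}(x_t-\eta g_t^0).
\end{equation}
Its regret is $\DR_0(T)=\sum_{t=1}^T\big(C_t(\hat x_t)-\min_{\X}C_t\big)$.

\subsection{Regret analysis}
\begin{theorem}\label{thm:zeroth}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} and the budget \eqref{eq:budget} hold. Fix $b\in(0,\frac45]$ and run \eqref{eq:alg2} with $\delta=T^{-b/4}V_T^{1/5}$ and $\eta=\delta^3$, where $0<\delta<r$ as the algorithm requires. For any $\gamma\in(0,1)$, with probability at least $1-\gamma$,
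\begin{equation}\label{eq:zeroth}
\DR_0(T)=\mathcal{O}\Big(\delta T+T^{1-\frac a2}+\tfrac1{\delta^3}+\tfrac1\delta\sqrt{T\ln\tfrac1\gamma}\Big).
\end{equation}
Hence, if $\delta=\Omega(T^{-1/4}+T^{-a/2})$, in particular if $b\le2a$ and $V_T=\Omega(1)$, then with high probability
\begin{equation*}
\DR_0(T)=\tilde{\mathcal{O}}\big(T^{1-\frac b4}V_T^{\frac15}\big).
\end{equation*}
\end{theorem}

\noindent\textit{Proof.}
Condition on the past and on the noise samples of round $t$, so that only $u_t$ is random. Apply \eqref{eq:fkm} to $\varphi=\hat C_t\circ\mathcal{P}_{\X}$. The resulting $h$ satisfies $\nabla h(x_t)=\E_u[g_t^0]$. On $\X^\delta$, it is convex and within $L_0\delta$ of $\hat C_t$. Therefore, for all $y\in\X^\delta$,
\begin{equation*}
\hat C_t(x_t)-\hat C_t(y)\le\langle\E_u[g_t^0],x_t-y\rangle+2L_0\delta.
\end{equation*}
Averaging over the noise samples shows that Lemma~\ref{lem:potential} applies with $\K=\X^\delta$, $B=dU/\delta$ and $\varepsilon_t=2L_0\delta$.

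We have $\|\hat x_t-x_t\|=\delta$, and every point of $\X$ is within $D_x\delta/r$ of $\X^\delta$. Thus $\DR_0(T)$ exceeds the left side of \eqref{eq:master} by at most $(1+D_x/r)L_0\delta T$. Taking $\lambda=\delta^{-4}$ gives
\begin{equation*}
\frac T{\eta\lambda}=\frac{\eta T}{\delta^2}=\delta T,\qquad\lambda V_T=\delta T^{\frac{5b}4}\le\delta T,
\end{equation*}
which, with \eqref{eq:budget}, proves \eqref{eq:zeroth}. Under the stated lower bound on $\delta$, each of $T^{1-a/2}$, $\delta^{-3}$ and $\sqrt T/\delta$ is $\mathcal{O}(\delta T)$. \hfill$\square$

The choice $b=\min\{a,\frac45\}$ gives the parameters and rates of both cases of \cite[Theorem~2]{source}. The proof there needs $\delta=\Omega(T^{-1/4}+T^{-a/4})$, because its interval length is $\delta^{-4}$ and its sampling term is $T^{1-a/2}/\delta$. Our condition on $\delta$ is weaker.

The sampling term in \eqref{eq:zeroth} has no factor $1/\delta$, so one can take $b=\frac45$ for every $a$. Table~\ref{tab:rates} lists the resulting bounds.

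\begin{table}[h]
\centering
\caption{Order of zeroth-order regret for $V_T=\Omega(1)$}\label{tab:rates}
\begin{tabular}{ccc}
\toprule
Sampling parameter & \cite[Theorem~2]{source} & Bound \eqref{eq:zeroth}, $b=\frac45$\\
\midrule
$0<a<\frac25$ & $T^{1-a/4}V_T^{1/5}$ & $T^{4/5}V_T^{1/5}+T^{1-a/2}$\\[3pt]
$\frac25\le a\le\frac45$ & $T^{1-a/4}V_T^{1/5}$ & $T^{4/5}V_T^{1/5}$\\[3pt]
$a>\frac45$ & $T^{4/5}V_T^{1/5}$ & $T^{4/5}V_T^{1/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Both regret bounds of \cite{source} follow from one perturbation inequality for CVaR values and one telescoping potential. The only outside results used are the formula \eqref{eq:ru}, the Hoeffding--Azuma inequality and, in the zeroth-order case, the identity \eqref{eq:fkm}. The algorithms are unchanged, so we refer to \cite{source} for simulations. As there, the choice of parameters requires knowledge of $V_T$.

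\section*{Appendix}
\noindent\textit{Proof of Lemma~\ref{lem:cvar}.}
We compare two instances of \eqref{eq:ru}. This device also underlies \cite[Lemmas~4 and~5]{source}, and the use of the $L^1$ distance between distribution functions follows \cite{prashanth}.

Let $Y,Z\in[-U,U]$, $p=\CVaR_\alpha[Y]$ and $q=\CVaR_\beta[Z]$. Both minima in \eqref{eq:ru} are attained in $[-U,U]$, so they differ by at most the largest difference of the objectives on that interval. Since $\alpha|p-q|\le|\alpha p-\beta q|+U|\alpha-\beta|$, we obtain
\begin{align}\label{eq:perturb}
\alpha|p-q|&\le2U|\alpha-\beta|\nonumber\\
&\quad+\max_{|\nu|\le U}\big|\E[Y-\nu]_+-\E[Z-\nu]_+\big|.
\end{align}
The maximum is at most $\E|Y-Z|$. Taking $Y=J_t(x,\xi)$, $Z=J_{t-1}(x,\xi)$, $\alpha=\alpha_t$ and $\beta=\alpha_{t-1}$ gives \eqref{eq:drift}.

Next, let $F$ be the distribution function of $Y=J_t(x,\xi)$, and let $\hat F$ be its empirical version. We have $\E[Y-\nu]_+=\int_\nu^U(1-F(s))\,ds$, and likewise for $\hat F$. So \eqref{eq:perturb} with $\alpha=\beta=\alpha_t$ gives
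\begin{equation*}
\alpha_t|\hat C_t(x)-C_t(x)|\le\int_{-U}^U|\hat F(s)-F(s)|\,ds.
\end{equation*}
Each $\hat F(s)$ has mean $F(s)$ and variance at most $1/(4n_t)$. The integral therefore has expectation at most $U/\sqrt{n_t}$, which is \eqref{eq:sampling}. \hfill$\square$

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:potential}.}
Let $f_t=C_t-\min_{\K}C_t$, $f_{T+1}=f_T$, and $v_t=\max_{\K}|f_{t+1}-f_t|$. By \eqref{eq:drift}, $\sum_{t=1}^Tv_t\le2W$. Define the Moreau envelope
\begin{equation*}
\Phi_t=\min_{y\in\K}\Big\{\lambda f_t(y)+\frac{\|x_t-y\|^2}{2\eta}\Big\},
\end{equation*}
and let $y_t$ be its unique minimizer, a continuous function of $x_t$. Inserting a minimizer of $f_t$ shows that
\begin{equation}\label{eq:range}
0\le\lambda f_t(y_t)\le\Phi_t\le\frac{D_x^2}{2\eta}.
\end{equation}
Put $Z_t=\langle g_t,x_t-y_t\rangle$. As in \cite{davis,cai}, insert $y_t$ into the minimum that defines $\Phi_{t+1}$. Since projection onto $\K$ does not increase the distance to $y_t$,
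\begin{align*}
\Phi_{t+1}&\le\lambda f_{t+1}(y_t)+\frac{\|x_t-\eta g_t-y_t\|^2}{2\eta}\\
&\le\Phi_t+\lambda v_t-Z_t+\frac{\eta B^2}2.
\end{align*}
Summing over $t$ and using \eqref{eq:range}, we get
\begin{equation}\label{eq:telescope}
\sum_{t=1}^TZ_t\le\frac{D_x^2}{2\eta}+2\lambda W+\frac{\eta B^2T}2.
\end{equation}
The points $x_t$ and $y_t$ are determined before round $t$, so \eqref{eq:sampling} holds at both of them under $\E_t$. Together with \eqref{eq:subgradient} at $y=y_t$ and the bound on $f_t(y_t)$ in \eqref{eq:range}, this gives
\begin{align}\label{eq:round}
f_t(x_t)&=f_t(y_t)+C_t(x_t)-C_t(y_t)\nonumber\\
&\le\frac{D_x^2}{2\eta\lambda}+\E_t[Z_t]+\varepsilon_t+\frac{2U}{\alpha_t\sqrt{n_t}}.
\end{align}
The Hoeffding--Azuma inequality \cite[Lemma~A.7]{cbl} states that an adapted sequence with $|Z_t|\le M$ satisfies
\begin{equation*}
\sum_{t=1}^T\E_t[Z_t]\le\sum_{t=1}^TZ_t+M\sqrt{2T\ln(1/\gamma)}
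\end{equation*}
with probability at least $1-\gamma$. Sum \eqref{eq:round} over $t$, apply this inequality with $M=BD_x$, and insert \eqref{eq:telescope} to obtain \eqref{eq:master}. \hfill$\square$

\end{document}
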